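# Aggregating Time Partitions in Optimal Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation aggregation asks for the partition of a timeline that has the fewest pairwise disagreements with $m$ given partitions. Mielikäinen, Terzi and Tsaparas solved it exactly in time $O(n^2m)$, where $n$ is the number of segments in the common refinement of the inputs. We give an exact deterministic algorithm with running time $O(N\log(2nm/N))$, where $N$ is the total number of input segments. This is both $O(nm)$ and $O(N\log 2m)$, so the optimum can be found within the time bound previously known only for greedy heuristics. We prove that $\Omega(N\log m)$ operations are necessary in the algebraic computation tree model. We also solve the problem exactly for the entropy distance in time $O(n(m+\log n))$.

## 1. INTRODUCTION

A common way to summarize sequential data is to cut the timeline into contiguous segments. Different algorithms, sensors or days of observation give different cuts, and one would like a single segmentation that represents all of them. Mielikäinen, Terzi and Tsaparas [14] formalized this as the *segmentation aggregation* problem. Two segmentations disagree on a pair of points if exactly one of them keeps the pair together. The goal is to minimize the total disagreement with $m$ input segmentations.

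The main theorem of [14] solves the problem by dynamic programming in time $O(n^2m)$, where $n$ is the number of segments formed by all input boundaries together. For large inputs, that paper proposes greedy heuristics, which take time $O(n(m+\log n))$ and need not find the optimum. We know of no earlier exact algorithm that is subquadratic in $n$.

The usual way to accelerate such a dynamic program is to show that the difference between two candidate solutions changes monotonically as the timeline grows. This is false here. Consider the inputs $\{0,2,6\}$, $\{0,3,6\}$ and $\{0,4,6\}$, restricted to a prefix $(0,y]$. Compared with making no cut, cutting at $2$ changes the cost by $0, 2, 0, -12$ for $y=2,3,4,6$. The difference first rises and then falls.

Our key observation is that a majority vote determines the direction. The earlier of two candidate boundaries gains as long as at least half of the inputs have no cut between it and the current point. The later candidate gains once more than half of the inputs have a cut between it and the current point. This splits the dynamic program into three monotone parts. We then show that the point where one candidate overtakes another can be found in time logarithmic in $m$, independently of $n$.

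With $N$ denoting the total number of input segments, our results are the following.

- We compute an optimal aggregate deterministically in time $O(N\log(2nm/N))$ (Theorem 1). This improves the bound of [14] by a factor $\Omega(n)$ for all values of the parameters.

- We prove an $\Omega(N\log m)$ lower bound for algebraic computation trees (Theorem 2). As a function of $N$ and $m$, our running time is therefore optimal in that model.

- For the entropy distance, and for a family of distances containing it, we give an exact algorithm with running time $O(n(m+\log n))$ (Theorem 3).

Section 2 explains what the new bound gives in typical applications. Section 3 defines the problem and develops a data structure for segment costs. The algorithm is in Section 4, the lower bound in Section 5, and the other distances in Section 6. Section 7 covers related work and Section 8 concludes.

## 2. APPLICATION DOMAINS

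The applications proposed in [14] lead to different ranges of the parameters.

**Genomic sequences:** A few methods each segment a long sequence. For constant $m$, the running time drops from quadratic to linear.

**Event sequences:** Each of $m$ days contributes its own event times, which rarely coincide. Then $n=\Theta(N)$, and the bound drops from $O(N^2m)$ to $O(N\log 2m)$.

**Multidimensional categorical data:** Many dimensions are segmented over the same positions. If a constant fraction of them change value at a typical boundary, then $N=\Theta(nm)$ and the algorithm is again linear in the input size.

## 3. THE SEGMENTATION AGGREGATION PROBLEM

### 3.1 Problem definition

The timeline is $(0,L]$. A *segmentation* is a finite set of *boundaries* in $[0,L]$ that contains $0$ and $L$. Its *segments* are the intervals $(a,b]$ between consecutive boundaries.

PROBLEM 1 ([14]). *Given segmentations $S_1,\dots,S_m$ as sorted lists, and a distance $D$, find a segmentation $A$ that minimizes $C(A)=\sum_{i=1}^m D(A,S_i)$.*

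The *union segmentation* is $U=\bigcup_i S_i=\{u_0<\dots<u_n\}$, and we write $U^\circ=U\setminus\{L\}$. Input segments are always counted with multiplicity, and $N$ is their number. Thus $\max(m,n)\le N\le nm$.

Logarithms are binary. Comparisons and the operations $+,-,\times,\div$ on real numbers have unit cost. We do not use rounding or hashing.

### 3.2 The disagreement distance

The distance $D_A(P,Q)$ is the area of the set of pairs $x<y$ that share a segment in exactly one of $P$ and $Q$. For integer boundaries it equals the number of disagreeing pairs of unit intervals. Let $\varphi(t)=t^2/2$, and define the *energy* $E(P)=\sum_s\varphi(|s|)$, summed over the segments of $P$. This is the area of the set of pairs that share a segment of $P$. Inclusion and exclusion gives the following.

LEMMA 1 ([14, Lemma 1]). $D_A(P,Q)=E(P)+E(Q)-2E(P\cup Q)$.

For $0\le a\le y\le L$, define the *segment cost*

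$$w(a,y)=m\,\varphi(y-a)-2\sum_s\varphi\big(|s\cap(a,y]|\big),\tag{1}$$

where $s$ ranges over the $N$ input segments. By Lemma 1,

$$C(A)=\sum_{i=1}^mE(S_i)+\sum_{(a,b]\text{ segment of }A}w(a,b).\tag{2}$$

For $x<y$, let $c(x,y)$ be the number of inputs with no boundary in the open interval $(x,y)$. Enlarging the interval cannot increase $c$.

DEFINITION 1. *For $a\in U^\circ$, let $r_i(a)$ be the first boundary of $S_i$ strictly after $a$. The* reach *$\rho(a)$ is the $\lceil m/2\rceil$-th largest of $r_1(a),\dots,r_m(a)$.*

The function $\rho$ is nondecreasing, takes values in $U$, and satisfies $\rho(a)>a$. Since $c(a,y)=|\{i:r_i(a)\ge y\}|$, for $y>a$ we have

$$c(a,y)\ge m/2\iff y\le\rho(a).\tag{3}$$

### 3.3 Computing segment costs

For $a<a'$ in $U^\circ$ and $y\in[a',L]$, put $\delta_{a,a'}(y)=w(a',y)-w(a,y)$. In the next lemma, points of $U$ are specified by their ranks.

LEMMA 2. *In time $O(N\log(2nm/N))$ one can compute $U$ and a data structure that returns each of the following in time $O(\log 2m)$:*

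*(a) $\rho(a)$, for $a\in U^\circ$;*

*(b) $w(a,b)$, for $a<b$ in $U$;*

*(c) $\delta_{a,a'}(y)$, for any real $y\in[a',L]$;*

*(d) a zero of $\gamma+\delta_{a,a'}$ in $(x,y)$, given a real $\gamma$ and points $x<y$ of $[a',L]$ at which this function has strictly opposite signs.*

PROOF. *The union.* Merge the lists in pairs, round by round, discarding duplicates. Round $j\ge0$ starts with $\lceil m/2^j\rceil$ lists. Each has at most $n+1$ entries, and together they have at most $2N$. The total time is

$$O\Big(\sum_{j\ge0}\min\{N,\,nm/2^j\}\Big)=O\big(N\log(2nm/N)\big).$$

Tracing the merges backwards gives the rank in $U$ of every input boundary.

*Separating the cost.* Let $R(a,y)=\sum_s|s\cap(a,y]|^2$. For an input segment $s=(l,r]$ and $a\le y$, put $p=|s\cap(0,a]|$ and $q=|s\cap(y,L]|$. Then

$$|s\cap(a,y]|^2=(|s|-p-q)^2=(|s|-p)^2+(|s|-q)^2-|s|^2+2pq.$$

Also $pq=(a-l)_+(r-y)_+$, where $t_+=\max(t,0)$: both sides vanish unless $l<a\le y<r$, and then $p=a-l$ and $q=r-y$. Hence, with $G(a,y)=\sum_{(l,r]}(a-l)_+(r-y)_+$,

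$$w(a,y)=\tfrac m2(y-a)^2-R(a,L)-R(0,y)+R(0,L)-2G(a,y),\tag{4}$$

$$\delta_{a,a'}(y)=\tfrac m2(a'-a)(a+a'-2y)+R(a,L)-R(a',L)+2G(a,y)-2G(a',y).\tag{5}$$

Let $\Lambda_j$ be the sum of the left ends of the $m$ segments covering $(u_{j-1},u_j]$. Then

$$R(0,u_j)-R(0,u_{j-1})=(u_j-u_{j-1})\big(m(u_j+u_{j-1})-2\Lambda_j\big).$$

A sweep maintains $\Lambda_j$ in constant time per input boundary. So all values $R(0,u_j)$, and symmetrically all $R(u_j,L)$, take time $O(N)$. It remains to handle $G$.

*Groups.* Split $U^\circ$ into $\lceil n/m\rceil$ groups of $m$ consecutive points, the last possibly smaller. To a group with first point $\alpha$ and last point $\beta$, assign all input segments $(l,r]$ with $l\le\beta$ and $r>\alpha$. We use four facts.

1. If $a'$ is in the group and $a\le a'\le y$, then every segment contributing to $G(a,y)$ is assigned to the group. Indeed, it has $l<a\le\beta$ and $r>y\ge\alpha$.

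2. Exactly $m$ assigned segments have $l\le\alpha$, and exactly $m$ have $r>\beta$. So the assigned segments have fewer than $2m$ distinct left ends and fewer than $2m$ distinct right ends.

3. Every segment is assigned to the group containing its left end, and each group receives at most $m$ other segments. So the total number $N'$ of assignments satisfies $N\le N'\le N+m\lceil n/m\rceil\le3N$.

4. Call the segments of a group that share a left end a *batch*. A batch has at most $m$ segments. There are at most $2n$ batches in all: at most $n$ have their left end in their own group, and each group after the first has at most $m$ others.

A sweep produces all assignments in time $O(N)$. We bucket sort all of them together by rank and distribute them back to their groups. This orders every group by left ends, and by right ends, in total time $O(N)$.

*Trees.* For each group, take a complete binary tree with $M$ leaves, where $2m\le M<4m$. Label the leaves $z_1\le\dots\le z_M$ with the distinct right ends, followed by padding copies of $L$. Set $z_0=0$. A segment is inserted at the leaf of its right end. Each node stores the four sums $\sum1,\sum l,\sum r,\sum lr$ over the inserted segments below it.

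Insert the batches in increasing order of left end. For each batch, make new copies of the nodes that change, so that all earlier *versions* of the tree remain available. A batch of size $d$ changes at most $\min(d,2^j)$ nodes at depth $j$, hence $O(d\log(2m/d))$ nodes in all. It can be processed within this time: in a fixed skeleton of the tree, mark upwards from each affected leaf until a marked node is met, and then copy the marked nodes bottom-up.

If the batch sizes are $d_1,\dots,d_B$, concavity of the logarithm and Facts 3 and 4 give

$$\sum_{j=1}^Bd_j\log\frac{2m}{d_j}\le N'\log\frac{2mB}{N'}\le3N\log\frac{4nm}{N}.$$

The empty trees take time $O(n+m)$. This proves the preprocessing bound.

*Queries.* By Fact 2, a binary search finds any required version in time $O(\log 2m)$.

For (a), use the group of $a$ and the version containing the segments with $l\le a$. Its $m$ largest right ends are $r_1(a),\dots,r_m(a)$, since all the others are at most $a$. One descent guided by the counts finds $\rho(a)$.

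Now let $a\le a'\le y$. In the group of $a'$, take the version containing the segments with $l<a$. By Fact 1,

$$G(a,y)=a\sum r-\sum lr-y\Big(a\sum1-\sum l\Big),\tag{6}$$

where the sums run over the leaves with label greater than $y$. Leaves with label $y$ contribute zero and may also be included. The sums are collected along one root-to-leaf path. With (4) and (5), this proves (b) and (c).

For (d), write $\Delta=\gamma+\delta_{a,a'}$. On $[a',L]$, the functions $G(a,\cdot)$ and $G(a',\cdot)$ are represented by two versions of the *same* tree, that of the group of $a'$. We descend both versions together. At a node spanning leaves $j,\dots,j'$, we maintain:

- an interval $[x,y]\subseteq[z_{j-1},z_{j'}]$ with $\Delta(x)\Delta(y)<0$;
- the four sums over the leaves after $j'$, in both versions.

Let $z$ be the last label in the left child. If $z\le x$, go right. If $z\ge y$, go left. Otherwise evaluate $\Delta(z)$ in constant time from (5) and (6), using the maintained sums and those of the right child. If $\Delta(z)=0$, return $z$. If not, keep whichever of $[x,z]$ and $[z,y]$ has the sign change, and enter the corresponding child.

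At a leaf, (5) and (6) give the coefficients of an affine function equal to $\Delta$ on $[x,y]$. It is nonconstant, and one division gives its zero. □

## 4. THE AGGREGATION ALGORITHM

We first reduce the problem to a recursion over $U$. We then compare two candidates in this recursion, and use the comparison to solve it with $O(n)$ calls to Lemma 2. The next two proofs are written in terms of $\varphi$ so that they can be reused in Section 6.

### 4.1 Candidate segment boundaries

The following is essentially Theorem 1 of [14], which is stated there without proof. We prove the form that we need.

LEMMA 3. *For every segmentation $A\not\subseteq U$ there is a segmentation $A'\subseteq U$ with no more segments and with $C(A')<C(A)$. In particular, an optimal aggregate exists, and all optimal aggregates are subsets of $U$.*

PROOF. Take $b\in A\setminus U$. Let $b^-<b^+$ be its neighbors in $A$, and let $p<q$ be its neighbors in $A\cup U$. Let $(l_i,r_i]$ be the intersection of $(b^-,b^+]$ with the segment of $S_i$ containing $b$. As $b$ moves in $[p,q]$, the distance to $S_i$ is a constant plus

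$$\varphi(b-b^-)+\varphi(b^+-b)-2\varphi(b-l_i)-2\varphi(r_i-b).$$

This remains valid at the endpoints, where boundaries may merge, because $\varphi(0)=0$.

We have $b-l_i\le b-b^-$ and $r_i-b\le b^+-b$, and $\varphi''$ is positive and nonincreasing. So the second derivative in $b$ is negative on $(p,q)$, and the total cost is strictly concave. Moving $b$ to one of $p,q$ therefore lowers the cost. It also lowers the number of boundaries outside $U$. Repeat until there are none. □

For $a,b\in U$, define

$$F(0)=0,\qquad F(b)=\min_{a\in U,\ a<b}h_a(b),\qquad\text{where } h_a(y)=F(a)+w(a,y).\tag{7}$$

By (2) and Lemma 3, the optimal cost is $F(L)+\sum_iE(S_i)$. Following minimizers back from $L$ gives an optimal aggregate. We regard each *candidate* $h_a$ as a continuous function on $[a,L]$.

### 4.2 Comparing two candidates

LEMMA 4. *Let $a<a'$ be in $U^\circ$. Then $h_{a'}-h_a$ is nondecreasing on $[a',\rho(a)]$, when this interval is nonempty, and nonincreasing on $[\rho(a'),L]$.*

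PROOF. Let $y\in(a',L)\setminus U$, and let $l_i$ be the last boundary of $S_i$ before $y$. Differentiating (1) gives

$$h_a'(y)=\sum_{i=1}^m\Big[\varphi'(y-a)-2\varphi'\big(y-\max(a,l_i)\big)\Big],$$

and likewise for $a'$. An input $S_i$ has no boundary in $(x,y)$ exactly when $x\ge l_i$. Subtracting the two formulas, we get

$$(h_{a'}-h_a)'(y)=\sum_{i=1}^m\int_a^{a'}\varphi''(y-x)\big(2\cdot\mathbf 1[x\ge l_i]-1\big)\,dx=\int_a^{a'}\varphi''(y-x)\big(2c(x,y)-m\big)\,dx.\tag{8}$$

If $y\le\rho(a)$, then (3) gives $c(x,y)\ge c(a,y)\ge m/2$ for all $x\in[a,a']$, so the derivative is nonnegative. If $y>\rho(a')$, then $c(x,y)\le c(a',y)<m/2$, so it is negative. The difference is continuous and $U$ is finite, so the lemma follows. □

The lemma says nothing about the range between $\rho(a)$ and $\rho(a')$. The envelopes below never compare the two candidates there.

### 4.3 Maintaining lower envelopes

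We use the classical candidate-list technique [8, 11, 15] in the following form. Operations arrive at nondecreasing times, all at most $\omega$. An *insertion* at time $\tau_k$ presents a continuous function $g_k$ on $[\tau_k,\omega]$. A *query* at time $\tau$ asks which of the functions inserted so far, if any, is smallest at $\tau$.

LEMMA 5. *Suppose that the differences $g_k-g_i$, for $i<k$, are all nonincreasing on $[\tau_k,\omega]$, or are all nondecreasing there. Then $K$ operations take time $O(K)$, plus $O(K)$ calls that evaluate such a difference or find a zero of it between two points of strictly opposite signs.*

PROOF. Keep the lower envelope, from the current time to $\omega$, as a doubly linked list of closed intervals. Label each interval with a function that is smallest throughout it. When time advances, remove expired intervals and shorten the first remaining one. Its label answers a query.

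Consider inserting $g$ in the nonincreasing case. The function $g-\min_ig_i=\max_i(g-g_i)$ is nonincreasing, so $g$ improves the envelope on a suffix. Inspect the last interval $[x,y]$, with label $g_i$.

- If $g(x)\le g_i(x)$, delete the interval and repeat, unless the list is now empty.
- If $g(x)>g_i(x)$ and $g(y)<g_i(y)$, find a zero $z$ of $g-g_i$, shorten the interval to $[x,z]$, and stop.
- Otherwise stop.

The vacated suffix, if there is one, becomes a single interval labeled $g$. The first function inserted receives the whole range. In the nondecreasing case $g$ improves a prefix, and we work symmetrically from the front of the list.

Each insertion creates at most one interval, and each interval is deleted at most once. The bound follows. □

### 4.4 The three-envelope algorithm

We can now prove the main result.

THEOREM 1. *An optimal aggregate under $D_A$, and its cost, can be computed deterministically in time*

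$$O\Big(N\log\frac{2nm}{N}\Big).$$

*In particular, the time is $O(nm)$ and $O(N\log(2\min\{m,n\}))$.*

PROOF. Build the data structure of Lemma 2 and compute all reaches. Set $t_0=0$ and $t_{j+1}=\rho(t_j)$ until $L$ is reached. This divides the timeline into *blocks* $(t_j,t_{j+1}]$.

We compute $F(b)$ in increasing order of $b\in U$. For $b\in(t_j,t_{j+1}]$, every candidate $a<b$ falls into one of the following three cases. In each case, an envelope returns the best candidate.

*Case 1: $\rho(a)<b$.* One envelope, with $\omega=L$, serves the whole computation. Insert the functions $h_a$ in increasing order of $a$, each at time $\rho(a)$ and after the query at that time. The value $F(a)$ is already known, since $a<\rho(a)$. The query at $b$ sees exactly the candidates of this case. For $a<a'$, Lemma 4 shows that $h_{a'}-h_a$ is nonincreasing from the insertion time $\rho(a')$ on. So Lemma 5 applies.

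*Case 2: $a\ge t_j$.* Start a new envelope for each block, with $\omega=t_{j+1}$. For $a\in U\cap[t_j,t_{j+1})$, insert $h_a$ at time $a$, once $F(a)$ is known. The query at $b$ sees exactly the candidates in $[t_j,b)$. Each of them has $\rho(a)\ge\rho(t_j)=t_{j+1}$. By Lemma 4, for $a<a'$ the difference $h_{a'}-h_a$ is nondecreasing on $[a',t_{j+1}]$. So Lemma 5 applies.

*Case 3: $a<t_j$ and $\rho(a)\ge b$.* Here $j\ge1$ and $\rho(a)>t_j=\rho(t_{j-1})$. Since $\rho$ is nondecreasing, $t_{j-1}<a<t_j$ and $\rho(a)\le t_{j+1}$. All such values $F(a)$ are known when the block begins.

At that moment we answer this case for every $b$ in the block, running time *backwards* from $t_{j+1}$ to $t_j$. Take the points $a\in U\cap(t_{j-1},t_j)$ with $\rho(a)>t_j$ in decreasing order. Insert each $h_a$ at time $\rho(a)$, before the query at that time. The query at $b$ sees exactly those with $\rho(a)\ge b$.

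If $a<a'$, then $h_a$ is now the later insertion, and the remaining range is $[t_j,\rho(a)]\subseteq[a',\rho(a)]$. By Lemma 4, $h_a-h_{a'}$ is nondecreasing on this range in reversed time. So Lemma 5 applies once more.

To obtain $F(b)$ and a minimizer, evaluate the at most three returned candidates by Lemma 2(b).

Over the whole computation, each point of $U$ causes at most one insertion and one query in each case. The envelopes therefore make $O(n)$ calls. These are answered by Lemma 2(c) and (d), with $\gamma=F(a')-F(a)$. The time after preprocessing is $O(n\log 2m)$.

Put $d=N/n\in[1,m]$. Then $\log 2m=\log d+\log(2m/d)\le2d\log(2m/d)$, so $n\log 2m\le2N\log(2nm/N)$. This proves the main bound. The other two follow from $\log(2t)\le2t$ for $t=nm/N$, and from $N\ge\max(m,n)$. □

The unit-cost model hides no large numbers. For integer boundaries, the costs and the coefficients in (5) and (6) are half-integers with $O(\log(NL))$ bits. Each zero is computed directly from such coefficients by one division. Storing zeros as fractions gives the same running time on a word RAM with words of that size.

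COROLLARY 1. *The best aggregate with at most $k$ segments can be computed in time $O(N\log(2nm/N)+kn\log 2m)$.*

PROOF. By Lemma 3 we may again restrict the boundaries to $U$. Let $F_1(b)=w(0,b)$. For $i\ge2$, let $F_i(0)=0$ and $F_i(b)=\min_{a<b}\{F_{i-1}(a)+w(a,b)\}$. Then $F_i(b)$ is the least total segment cost of $(0,b]$ using at most $i$ segments. Lemma 4 does not depend on the additive constants in the candidates. So each $F_i$ takes time $O(n\log 2m)$ by the algorithm above, with the same data structure. □

## 5. A LOWER BOUND

Merging the inputs by comparisons can take $\Omega(N\log m)$ steps. This does not by itself give a lower bound for aggregation, since an algorithm need not compute $U$ and the output may have very few boundaries. We show instead that an optimal aggregate reveals whether a set of numbers is equally spaced.

LEMMA 6. *Let $m\ge2$, $L=m$, $x_1,\dots,x_{m-1}\in(0,m)$ and $x_m=0$. Let $S_i=\{0,x_i,m\}$ and $\theta=(m^3-m)/6$.*

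*(a) If $(x_1,\dots,x_{m-1})$ is a permutation of $(1,\dots,m-1)$, then the optimal cost is $\theta$ and every optimal aggregate has at most two segments.*

*(b) Otherwise the optimal cost is less than $\theta$.*

PROOF. Let $\psi(t)=t(m-t)$, so that $\sum_{t=1}^{m-1}\psi(t)=\theta$. Lemma 1 gives

$$D_A(\{0,x,m\},\{0,y,m\})=\psi(|x-y|).\tag{9}$$

(a) By Lemma 3, every optimal aggregate has integer boundaries. Consider a segment $(a,a+d]$ with integer ends. An input with no boundary strictly inside it contributes $-d^2/2$ to (1). The input with a boundary at $a+t$, for $0<t<d$, contributes $-d^2/2+2t(d-t)$. Thus

$$w(a,a+d)=-\frac{md^2}{2}+\frac{d^3-d}{3}.$$

Let $A$ have integer segment lengths $d_1,\dots,d_k$, which sum to $m$. Let $e_2$ and $e_3$ be their second and third elementary symmetric polynomials. Then $\sum d_j^2=m^2-2e_2$ and $\sum d_j^3=m^3-3me_2+3e_3$. The segment costs therefore sum to $-m^3/6-m/3+e_3$.

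By (9), the aggregate with one segment costs $\theta$, and it has $e_3=0$. Hence $C(A)=\theta+e_3$. Finally, $e_3=0$ if $k\le2$, and $e_3>0$ otherwise.

(b) Sort the $x_i$ as $0=y_0\le\dots\le y_{m-1}$, and put $y_{i+m}=y_i+m$. Since $\psi(t)=\psi(m-t)$, equation (9) gives

$$\sum_{i=1}^mC(S_i)=\sum_{t=1}^{m-1}\ \sum_{i=0}^{m-1}\psi(y_{i+t}-y_i).$$

For fixed $t$, the $m$ arguments have mean $t$. By strict concavity, the inner sum is at most $m\psi(t)$, with equality only if all its arguments equal $t$. For $t=1$ this would mean $y_i=i$ for all $i$, which is excluded. So the total is less than $m\theta$, and some $S_i$ has cost less than $\theta$. □

An *algebraic computation tree* performs arithmetic operations, square roots and sign tests on real inputs. Each leaf names the output, here a sorted list of boundaries. For fixed input list lengths, the algorithm of Theorem 1 unfolds into such a tree.

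We use Ben-Or's theorem [3]: there are absolute constants $c_1,c_2>0$ such that any tree deciding membership in a set $W\subseteq\mathbb R^d$ with $K$ connected components has depth at least $c_1\log K-c_2d$.

THEOREM 2. *There is a constant $m_0$ such that, for all $m\ge m_0$ and $N\ge2m$, finding an optimal aggregate under $D_A$ of $m$ segmentations with at most $N$ segments in total requires algebraic computation trees of depth $\Omega(N\log m)$. This holds even if the cost need not be reported.*

PROOF. Let $q=\lfloor N/(2m-1)\rfloor$, so that $qm=\Theta(N)$. Let $W\subseteq\mathbb R^{(m-1)\times q}$ be the set of matrices in which every column is a permutation of $1,\dots,m-1$. It consists of $((m-1)!)^q$ isolated points. We decide whether a matrix $(x_{ij})$ is in $W$ using one aggregation and $O(N)$ further operations.

Reject unless all entries are in $(0,m)$. Divide the timeline $(0,qm]$ into $q$ *windows* of length $m$. Give every input a boundary at each window end. For $i<m$, also give $S_i$ the boundaries $(j-1)m+x_{ij}$ for $j=1,\dots,q$. There are $q(2m-1)\le N$ segments. Compute an optimal aggregate $A$.

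Every window end belongs to $A$. Otherwise, adding it would lower $E(A)$ and leave each $A\cup S_i$ unchanged, which lowers the cost by Lemma 1. Thus $C(A)$ is a sum over the windows, and $A$ is optimal in each of them.

By Lemma 3, $A$ has at most $N+1$ boundaries. Scan them, and reject if some window contains more than two segments. Otherwise compute $C(A)$ from (9) in $O(qm)$ operations, and accept exactly when $C(A)=q\theta$. By Lemma 6, we accept exactly the matrices in $W$.

By Ben-Or's theorem, the aggregation tree has depth at least $c_1q\log((m-1)!)-O(qm)$. This is $\Omega(N\log m)$ once $m$ exceeds an absolute constant. □

For $m<m_0$, the algorithm of Theorem 1 is linear in the input size.

## 6. ALTERNATIVE DISTANCE FUNCTIONS

Call a function $\varphi$ *admissible* if it is continuous on $[0,L]$, satisfies $\varphi(0)=0$, and has a continuous, positive, nonincreasing second derivative on $(0,L]$. Define the energy $E$ from $\varphi$ as before, and let

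$$D_\varphi(P,Q)=E(P)+E(Q)-2E(P\cup Q).$$

For $L=1$ and $\varphi(t)=t\log t$, this is the entropy distance $H(P\mid Q)+H(Q\mid P)$. For that distance, [14] indicates a variant of its quadratic dynamic program. The powers $t^p$ with $1<p\le2$ are also admissible.

THEOREM 3. *If $\varphi$ is admissible and can be evaluated at unit cost, then an optimal aggregate under $D_\varphi$ can be computed deterministically in time $O(n(m+\log n))$.*

PROOF. Equations (1) and (2) and Lemmas 3 and 4 hold unchanged. We run the algorithm of Theorem 1, but maintain the envelopes only at points of $U$. The intervals in Lemma 5 become disjoint ranges of consecutive points of $U$. In place of a zero, we need two consecutive points of $U$ between which the better of two candidates changes. It suffices to compute the reaches and a preprocessing in time $O(nm)$, after which this operation and the evaluation of $w$ take time $O(m+\log n)$.

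The union takes time $O(nm)$, as in Lemma 2. For $b\in U\setminus\{0\}$, let $l_i(b)$ be the last boundary of $S_i$ strictly before $b$. For $z\in S_i$, let $\Phi_i(z)$ be the energy of the segments of $S_i$ in $(0,z]$. Define

$$X_i(a)=\varphi(r_i(a)-a)-\Phi_i(r_i(a)),\qquad Y_i(b)=\Phi_i(l_i(b))+\varphi(b-l_i(b)).$$

For $a<b$, the input $S_i$ has a boundary in $(a,b)$ if and only if $r_i(a)<b$, and also if and only if $l_i(b)>a$. In that case its restriction to $(a,b]$ has energy $X_i(a)+Y_i(b)$. Otherwise the restriction has energy $\varphi(b-a)$.

Let $X(a,d)$ be the sum of $X_i(a)$ over the $d$ inputs with smallest $r_i(a)$. Let $Y(b,d)$ be the sum of $Y_i(b)$ over the $d$ inputs with largest $l_i(b)$. For $d=|\{i:r_i(a)<b\}|$, both sums run over the same inputs, however ties are broken. Hence

$$w(a,b)=(2d-m)\,\varphi(b-a)-2X(a,d)-2Y(b,d).\tag{10}$$

All $r_i(a)$ and $l_i(b)$ are found by scanning each input against $U$. A common bucket sort by rank orders them for every $a$ and every $b$. This gives the reaches, and prefix sums give the tables $X$ and $Y$, all in time $O(nm)$. Now (10) takes constant time if $d$ is known, and time $O(m)$ otherwise.

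To locate a change between candidates $a$ and $a'$ in a range $[x,y]$, merge the sorted lists of the $r_i(a)$ and the $r_i(a')$. Scan this list and compare the candidates at $x$, at $y$, and at every listed point between them. The scan supplies both counts $d$, so it takes time $O(m)$.

This finds two successive tested points $z<z'$ between which the change occurs. Both counts are constant on $(z,z']$. A binary search over $U\cap[z,z']$, using (10), finishes in time $O(\log n)$. □

## 7. RELATED WORK

The problem, the energy formula, the restriction to union boundaries and the first exact algorithm are due to Mielikäinen, Terzi and Tsaparas [14]. Their distance comes from clustering aggregation [10]. Recursion (7) is their dynamic program written in the standard form that goes back to Bellman [2]. Patania, Allard and Young [16] use the same form to partition ordered networks in quadratic time.

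Recursions of this form can be solved with linearly many cost evaluations when $w$ is Monge, that is, when all differences $h_{a'}-h_a$ are nonincreasing [9, 18]. Staircase-shaped Monge arrays can be searched with $O(n\alpha(n))$ evaluations, where $\alpha$ is the inverse Ackermann function [12], or with $O(n)$ expected evaluations [4]. The example in Section 1 shows that our costs satisfy neither the Monge condition nor its reverse.

Recently, Chen [5] solved such recursions in time $O((n+r)\log^3n)$ when the cost is a Monge array with constant-time access plus $r$ weighted rectangles. Each rectangle accounts for at most two violated adjacent Monge inequalities. In our problem, take $m=3$ and let two inputs consist of a single segment. Then (8) is positive everywhere, all $\Theta(n^2)$ adjacent inequalities are violated, and $r=\Omega(n^2)$.

The closest work in technique is Eppstein's algorithm [6] for gap costs made of convex and concave pieces, which treats the pieces separately. There the pieces depend only on the length of the gap. Here they depend on the position, through the reach. Cutting a band into staircase pieces, as in Cases 2 and 3 of Theorem 1, is a known device [1, 6].

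Lemma 5 is the method of Hirschberg and Larmore [11], Miller and Myers [15], and Galil and Giancarlo [8]. The benefit of finding crossing points quickly is also known from this line of work. Path copying is from the literature on persistent search trees [17]. The new ingredients in the upper bound are the majority rule of Lemma 4 and the grouped representation of Lemma 2.

Testing for equal spacing is a standard source of lower bounds in computational geometry [13]. The averaging over $t$-th neighbors in Lemma 6(b) is a classical argument for points on a circle; see, for example, [7]. To our knowledge, their connection with segmentation aggregation is new.

## 8. CONCLUDING REMARKS

Segmentation aggregation under the disagreement distance can be solved exactly in time $O(N\log(2nm/N))$. In the algebraic model, this is optimal as a function of $N$ and $m$. The same majority rule gives an exact $O(n(m+\log n))$ algorithm for the entropy distance.

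Our lower bound does not cover integer inputs on a word RAM, or inputs supplied together with their sorted union. It also does not establish the precise dependence on $n$. We leave open whether $O(N)$ time is possible when the union is given, and whether the entropy distance admits an exact algorithm that is near-linear in $N$ for all $m$.
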